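# ON-OFF Privacy with Uncertain Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** ON-OFF privacy lets a user with Markov requests to $N$ sources stop hiding his requests without exposing the earlier ones. Existing schemes use the exact transition matrix. We study what happens without it, for matrices with positive entries and a finite request history. If perfect privacy must hold on a set of matrices of positive measure, however small, a user who cannot see his future requests must download all $N$ messages forever. If he sees his next $\omega$ requests, we find the limit of the optimal rate at a single late time, and attain it with a scheme that does not use the matrix. For two sources with switching probabilities $\alpha,\beta$, the limit is $1/(1+|1-\alpha-\beta|^{\omega})$. Averaged over time, however, this look-ahead saves at most $\omega$ messages per request. Finally, without look-ahead, for fixed $N$ and entries bounded away from zero, we find the order of the total excess download in two milder settings. It is $\Theta(K)$ in the worst case for $K$ candidate matrices. It is $\Theta(\log(1/\delta)/\log(1/\eta))$ when the entries are known to a small precision $\eta$ and leakage $0<\delta\le\eta^3$ is allowed.

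## I. Introduction

### A. Motivation

Hiding a request from a single server requires downloading all $N$ messages [7]. Naim, Ye and El Rouayheb [1] asked how quickly this cost can fall after privacy is switched OFF, given that later requests are correlated with the private ones. For a two-state Markov chain with switching probabilities $\alpha$ and $\beta$, they proved that the optimal expected download $t$ steps after the switch is

$$1+|1-\alpha-\beta|^t \tag{1}$$

messages. For an ergodic chain, the cost of past privacy thus vanishes exponentially fast.

Their scheme tosses coins with biases such as $\beta/(1-\alpha)$, so it needs the exact values of $\alpha$ and $\beta$. These numbers describe a person's habits and can only be estimated. One might hope that a more cautious scheme could protect every chain near the estimate at a slightly lower rate. We show that no such scheme saves anything.

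### B. Example

Let the sources be $A$ and $B$, and suppose the user knows only that $\alpha=\beta\in[0.19,0.21]$. Consider the event that he downloads $A$ alone at time $t$. It requires his request $X_t$ to be $A$. The number of switches up to time $t$ is then even if $X_0=A$ and odd if $X_0=B$. Privacy therefore demands

$$\sum_{k\text{ even}}c_k\,\alpha^k(1-\alpha)^{t-k}=\sum_{k\text{ odd}}c_k\,\alpha^k(1-\alpha)^{t-k}$$

throughout the interval, with coefficients $c_k$ determined by the scheme. These $t+1$ polynomials are linearly independent, so every $c_k$ is zero. The user never downloads $A$ alone, and likewise never $B$ alone.

Now let him see one request ahead. He can download $A$ alone at time $2$ exactly when $X_0X_1X_2X_3$ is $ABAA$ or $BAAB$. Given its first letter, each word has probability $\alpha\beta(1-\alpha)$. This rule is therefore private for all $\alpha$ and $\beta$.

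### C. Setup & Contributions

We use the model of [1], with a finite request history and transition matrices with positive entries. One scheme must be private for every matrix in a class $\mathcal P$.

Our main tool is a reciprocity between past and future (Lemma 1). If an event is independent of the first state of a stationary chain for a set of matrices of positive measure, then it is also independent of the last state. For classes of positive measure, this gives three results.

- Without look-ahead, the optimal rate is $1/N$ at all times (Theorem 1).
- With look-ahead $\omega$, we determine the limit as $t\to\infty$ of the optimal download at one prescribed time $t$ (Theorem 2). For $N=2$ it is (1) with $t$ replaced by $\omega$.
- The time-averaged download is at least $N-\omega$, even for nearly independent requests (Theorem 3).

For a user without look-ahead, we then measure how the obstruction weakens with finitely many candidate matrices (Theorem 4) or a small leakage (Theorem 5). The bounds there match up to factors depending on $N$ and on a lower bound for the entries.

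### D. Related Work

Inner and outer bounds for $N$ sources appear in [2]. Look-ahead is used in [3], [4], where protecting future requests is an additional requirement. Here independence from a future request is a consequence of uncertainty about the matrix. Perfect privacy is related to strong stationary times in [5]. All these works take the matrix as known. For an erasure mechanism designed from a wrong distribution, [6] bounds the leakage by the divergence from the true one.

The closest impossibility result is due to Crank and Fill [8]. One trajectory of an unknown chain suffices to sample exactly from its stationary law [9]. They showed that fewer than $N$ trajectories do not suffice if the sample must be independent of the running time. This excludes schemes that download everything until a strong stationary time. Theorem 1 excludes the omission of even one message, and assumes nothing about the law of what is released. Like [8], we treat an identity between probabilities as a polynomial identity. Their proof then factors spanning-tree polynomials, while ours applies the classical Doob transform to all eigenvectors, including those that change sign.

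Matching words of equal probability goes back to von Neumann [10] and Elias [11]. Sampling the rows of an unknown chain by waiting for visits to each state is standard in the setting of [9]. The quantity $\Gamma$ below is the value of the one-step linear program studied in [2], [4]. Its coupling form also appears in [12].

## II. Problem Formulation and Notations

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. Let $\mathcal R$ be the affine space of real $N\times N$ matrices whose rows sum to one. Measure and openness refer to $\mathcal R$, and balls use the entrywise maximum norm. Let $\mathcal M\subset\mathcal R$ consist of the matrices with positive entries, and $\mathcal M_p$ of those with all entries at least $p>0$.

The requests $X_t$, $t\ge-m$, form a Markov chain with matrix $P\in\mathcal M$ and an initial law of full support. The history length $m$ is arbitrary but finite, since an infinite history would determine $P$. We write $\pi$ for the stationary law and $\tilde P(v,x)=\pi_xP(x,v)/\pi_v$ for the time reversal.

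At each time, every source produces a fresh uniform message of $L$ bits. Privacy is ON for $t\le0$, when the user downloads everything, and OFF for $t\ge1$. A scheme with *look-ahead* $\omega\ge0$ sends the queries

$$Q_t=\phi_t\big(X_{[-m:t+\omega]},S\big),\qquad t\ge1,$$

where $S$ is independent local randomness. The maps $\phi_t$ may depend on the class $\mathcal P\subseteq\mathcal M$, but not on which member is the true matrix. The answer is a function of the query and the current messages, and its length depends only on the query. There are two requirements.

1. *Decodability.* The user recovers the message of source $X_t$ with zero error.
2. *Privacy for $\mathcal P$.* For all $P\in\mathcal P$ and all $t$, the queries $Q_{[1:t]}$ are independent of $X_{[-m:0]}$.

For $\omega=0$ and a single matrix, these are the requirements of [1]. A scheme that is private for all of $\mathcal M$ is *universal*. A scheme has *leakage at most $\delta$* on $\mathcal P$ if, for all $P\in\mathcal P$ and all $t$, the laws of $Q_{[1:t]}$ given any two histories are within $\delta$ in total variation.

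**Two reductions.** As in [2], replace each query by the set of sources whose messages its answer determines, and send those messages uncoded. This increases neither the leakage nor the download. So we assume $X_t\in Q_t\subseteq\mathcal N$. The download, the rate and the total excess download are

$$d_t(P)=\mathbb E_P|Q_t|,\qquad R_t=1/d_t(P),\qquad \Sigma(P)=\sum_{t\ge1}\big(d_t(P)-1\big).$$

Fixing the value of $X_{[-m:-1]}$ gives a scheme with $m=0$ and no larger leakage. Our converses hold conditionally on each value of $X_0$, and our schemes ignore the earlier requests. So we assume $m=0$. Under perfect privacy the law of the queries does not depend on the initial law, which we may then take to be $\pi$.

**Path matrices.** An *$n$-step event* $E$ is an event determined by $X_{[0:n]}$ and local randomness. Let $\kappa(x_0,\dots,x_n)$ be its probability given these requests. For any complex $N\times N$ matrix $M$, define

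$$F(M)_{uv}=\sum_{x_0=u,\;x_n=v}\kappa(x_0,\dots,x_n)\prod_{i=1}^nM_{x_{i-1}x_i}.$$

Thus $F(P)_{uv}=\Pr(E,\,X_n=v\mid X_0=u)$. We call $E$ *private for $P$* if $F(P)\mathbf 1$ is a multiple of the all-ones vector $\mathbf 1$.

**Couplings.** For a stochastic matrix $V$, let

$$\Gamma(V)=\min\ \mathbb E\,\big|\{\zeta_1,\dots,\zeta_N\}\big|,$$

where the minimum is over all joint laws with $\zeta_v\sim V(v,\cdot)$. Changing one $\zeta_v$ changes the count by at most one, so

$$|\Gamma(U)-\Gamma(V)|\le\tfrac12\sum_{v,x}|U(v,x)-V(v,x)|. \tag{2}$$

Let $\Delta(V)$ be the largest total variation distance between two rows of $V$. For $N=2$, a maximal coupling gives $\Gamma=1+\Delta$. We use the following standard facts. The coefficient $\Delta$ is submultiplicative, and $\|yV\|_1\le\Delta(V)\|y\|_1$ for real row vectors $y$ of sum zero. For $P\in\mathcal M_p$, both $\Delta(P)$ and the moduli of the eigenvalues other than the simple eigenvalue $1$ are at most $1-Np$.

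## III. Main Results

**Theorem 1.** *Let $\omega=0$ and let $\mathcal P\subseteq\mathcal M$ have positive measure. Every scheme private for $\mathcal P$ downloads all $N$ messages at every time. Hence $(R_t:t\ge1)$ is achievable if and only if $R_t\le1/N$ for all $t$.*

The next lemma explains this. A query that hides $X_0$ for all these matrices also hides the current request, as if privacy were still ON.

**Lemma 1 (Reciprocity).** *Suppose an $n$-step event $E$ is private for a set of matrices of positive measure. Then, for every $P\in\mathcal M$, the event is private for $P$ and*

$$F(P)\,P=P\,F(P).$$

*Moreover, $E$ is independent of $X_n$ when the chain is stationary.*

With look-ahead, the request that must be hidden is $X_{t+\omega}$. Asymptotically, this is the only obstruction at a single time.

**Theorem 2.** *Let $\omega\ge1$.*

*(a) If $\mathcal P\subseteq\mathcal M$ has positive measure, every scheme private for $\mathcal P$ satisfies $d_t(P)\ge\Gamma(\tilde P^{\omega})$ for all $t\ge1$ and all $P\in\mathcal M$.*

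*(b) For each $t$ there is a universal scheme such that, for every $P\in\mathcal M$,*

$$d_t(P)\le\Gamma(\tilde P^{\omega})+O(t^{-1/2}).$$

*The implied constant depends only on $P$ and $\omega$.*

Two-state chains are reversible, so for $N=2$ the optimal rate at time $t$ tends to

$$\frac1{1+|1-\alpha-\beta|^{\omega}}.$$

The scheme in (b) downloads everything at the other times. In general, its rate cannot be sustained. Let $s(P)=1-\sum_x\pi_xP(x,x)$ be the stationary probability of changing source.

**Theorem 3.** *(a) If $\mathcal P\subseteq\mathcal M$ has positive measure, every scheme with look-ahead $\omega$ that is private for $\mathcal P$ satisfies, almost surely and for every $T$,*

$$\sum_{t=1}^T\big(N-|Q_t|\big)\le\omega\cdot\#\{0\le i<T+\omega:X_{i+1}\ne X_i\}.$$

*In particular, for every $P\in\mathcal M$,*

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^Td_t(P)\ \ge\ N-\omega\,s(P)\ \ge\ N-\omega .$$

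*(b) For $N=2$, fixed $\omega\ge1$ and $\alpha=\beta\to0$, there are universal schemes whose time-averaged download is at most $2-(\frac12-o(1))\,\omega\, s(P)$.*

*(c) For every $P\in\mathcal M$ and $\epsilon>0$, some universal scheme with finite look-ahead has time-averaged download at most $1+\epsilon$ under $P$.*

For example, take a small neighborhood of the matrix with all entries $1/N$. One step of look-ahead brings the download at a chosen late time close to $1$, yet the time average stays above $N-1$. Halving the average download requires $\omega\ge N/2$. By (b), the saving $\omega s(P)$ in (a) cannot be replaced by $c\,\omega s(P)$ for any $c<1/2$. We do not determine the exact optimal time average for a given $\omega\ge1$.

**Theorem 4.** *Let $\omega=0$ and $K\ge1$.*

*(a) Every nonempty open subset of $\mathcal M$ contains $K$ matrices such that any scheme private for all of them downloads all $N$ messages at every time $t\le K/N-2$.*

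*(b) For any $K$ matrices in $\mathcal M_p$, some scheme is private for all of them and has $\Sigma(P)\le CK$ under each. The constant $C$ depends only on $N$ and $p$.*

**Theorem 5.** *Let $\omega=0$. There are $C,\eta_0>0$, depending only on $N$ and $p$, for which the following holds. Let $\mathcal P$ be the ball of radius $0<\eta\le\eta_0$ around some $P_0\in\mathcal M_{2p}$. Let $0<\delta<1$ and $\Lambda=\log(1/\delta)/\log(1/\eta)$.*

*(a) Every scheme with leakage at most $\delta$ on $\mathcal P$ satisfies $d_t(P)\ge N\big(1-\delta(C/\eta)^t\big)$ for all $t\ge1$ and $P\in\mathcal P$.*

*(b) Some scheme with leakage at most $\delta$ on $\mathcal P$ has $\Sigma(P)\le C\lceil\Lambda\rceil$ for all $P\in\mathcal P$.*

*For $\delta\le\eta^3$, the optimal total excess download is therefore $\Theta(\Lambda)$.*

So the permanent loss in Theorem 1 is specific to zero leakage. With leakage $\delta$ it becomes a delay of order $\Lambda$.

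Sections IV and V give the schemes. The converses and the proofs of the lemmas are in the appendices.

## IV. Achievability of Theorem 2

### A. ON-OFF Privacy Scheme

Put $n=t+\omega$. The user reads the requests he knows backwards, as $Z_i=X_{n-i}$ for $0\le i\le n$. Number the sources modulo $N$.

A *leg* that starts at position $\sigma$, with $Z_\sigma=v$, ends at the first position $\sigma'\ge\sigma+\omega$ with $Z_{\sigma'}=v+1$. Its *sample* is $Z_{\sigma+\omega}$. The first leg starts at position $0$, and each later leg starts where the previous one ends.

Group the legs into *rounds* of $N$ consecutive legs. A round contains one leg from each state, and ends in the state $Z_0$. Let $\xi_{j,v}$ be the sample of the leg from $v$ in round $j$. The desired source is $X_t=\xi_{1,Z_0}$.

For every stochastic matrix $U$, fix a joint law $\mu_U$ attaining $\Gamma(U)$. Let $k$ be the number of rounds completed by position $n$. If $k=0$, the user sends $Q_t=\mathcal N$. Otherwise he proceeds as follows.

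1. Compute the empirical matrix $\hat V(v,x)=\frac1k\#\{j\le k:\xi_{j,v}=x\}$.
2. Draw $(\zeta_1,\dots,\zeta_N)$ from $\mu_{\hat V}$ conditioned on $\zeta_{Z_0}=X_t$. This condition has probability $\hat V(Z_0,X_t)\ge1/k$.
3. Send $Q_t=\{\zeta_1,\dots,\zeta_N\}$.

At all other times he downloads everything. Decodability holds by Step 2.

### B. Privacy

When $X$ is stationary, $Z$ is a stationary chain with matrix $\tilde P$. For the analysis, extend $Z$ to all positions $i\ge0$. Let $G_j$ consist of the length of round $j$ and the vector $(\xi_{j,v})_{v\in\mathcal N}$.

Given $Z_0$, the starting states of the legs follow a fixed order. By the strong Markov property the legs are independent, and the law of each depends only on its starting state. Hence $G_1,G_2,\dots$ are i.i.d. and independent of $Z_0$, with $\xi_{j,v}\sim\tilde P^\omega(v,\cdot)$. In particular, $(k,\hat V)$ is independent of $Z_0$.

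For $j\ge1$, the event $\{k=j,\ \hat V=U\}$ is invariant under permutations of $G_1,\dots,G_j$. Therefore

$$\Pr\big(\xi_{1,y}=x\mid k=j,\ \hat V=U,\ Z_0=y\big)=U(y,x).$$

This is the law of $\zeta_y$ under $\mu_U$. So, given $(k,\hat V,Z_0)$, the vector drawn in Step 2 has law $\mu_{\hat V}$. It follows that $Q_t$ is independent of $Z_0$.

This argument holds for every transition matrix of $Z$ in $\mathcal M$. Lemma 1, applied to the chain $Z$ and each event $\{Q_t=q\}$, shows that $Q_t$ is also independent of $Z_n=X_0$. The scheme is universal.

### C. Rate

Write $V=\tilde P^\omega$. We have just shown that

$$d_t(P)=N\Pr(k=0)+\mathbb E\big[\Gamma(\hat V);\,k\ge1\big].$$

The length of a round has finite mean $\nu$ and finite variance. For large $n$ and $j_0=\lfloor n/(2\nu)\rfloor$, Chebyshev's inequality gives $\Pr(k<j_0)=O(1/n)$.

The empirical matrices $\hat V_j$ of the first $j$ rounds form a reversed martingale. By Doob's inequality,

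$$\mathbb E\sup_{j\ge j_0}\big|\hat V_j(v,x)-V(v,x)\big|^2\le1/j_0 .$$

With (2), this gives $d_t(P)\le\Gamma(V)+N^2j_0^{-1/2}+O(1/n)$, which proves Theorem 2(b). ∎

## V. Achievability of Theorems 3–5

### A. Schemes with Look-Ahead

Both schemes work in blocks of fixed length. Each block starts from the last request of the previous block and uses fresh randomness. By the Markov property, it suffices to show that the queries of one block are independent of its initial request.

*Proof of Theorem 3(b).* For $a>\omega$ and $b\ge1$, consider the words

$$A^{a-\omega}B^{b}A^{\omega+1}\qquad\text{and}\qquad B^{b}A^{a}B .$$

Each has $a+b$ transitions and, given its first letter, probability $\alpha\beta(1-\alpha)^{a-1}(1-\beta)^{b-1}$. In each, the $\omega$ letters before the last are all $A$. No word in this family is a prefix of another.

The user parses the block into such words, each beginning with the last letter of the previous one, until the parsing fails or the block ends. He requests $\{A\}$ at the $\omega$ positions before the last letter of each complete word, and both messages elsewhere. This needs look-ahead $\omega$. The queries are a function of the sequence of pairs $(a,b)$, whose law does not depend on the initial request. So the scheme is universal.

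Now let $\alpha=\beta\to0$, so that $s(P)=\alpha$, and take blocks of length $n=\lceil\alpha^{-3/2}\rceil$. Each attempt to parse a word fails with probability $1-(1-\alpha)^\omega\le\omega\alpha$. Hence the first $\lceil n\alpha\rceil$ attempts on the unending chain all succeed with probability $1-o(1)$. A successful word has mean length $2/\alpha+\omega$ and variance $O(\alpha^{-2})$. By Chebyshev's inequality, the block contains $(\frac12-o(1))n\alpha$ complete words with probability $1-o(1)$. Each saves $\omega$ messages. ∎

*Proof of Theorem 3(c).* Let $\epsilon'>0$, and let $p$ be the smallest entry of $P$. By (2), $\Gamma(\tilde P^{j})\to1$ as $j\to\infty$. So for some time $t_0$ and look-ahead $\omega_0$, the query $Q^*$ of Section IV is a singleton with probability at least $1-\epsilon'$ under $P$.

Use blocks of length $\omega=t_0+J+J'+\omega_0$. Let $\sigma$ be the first time in $[t_0+J:t_0+J+J']$ with $X_\sigma=X_{t_0}$. If it exists, compute $Q^*$ from the spliced path

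$$X_0,\dots,X_{t_0},X_{\sigma+1},\dots,X_{\sigma+\omega_0}.$$

If the result is a singleton, send $\{X_t\}$ for $t_0\le t\le\sigma$. All other queries are $\mathcal N$.

Under any matrix, given $X_0=u$, an admissible loop $\gamma$ from $x$ to $x$ is released with probability

$$\Pr(Q^*=\{x\}\mid X_0=u)\cdot\Pr(\gamma\mid x).$$

The first factor refers to the scheme of Section IV, so it does not depend on $u$. The only other outcome is that nothing is released. Hence the scheme is universal.

Under $P$, a loop is released with probability at least $(1-\epsilon')(1-(1-p)^{J'})$. Choosing $\epsilon'$ small, then $J'$ large, then $J$ large gives the claim. ∎

### B. A Scheme without Look-Ahead

We use a test whose outcome is private for every matrix, and whose success erases the initial state for one chosen matrix.

**Lemma 2.** *There is $n=n(N,p)$ such that every $P_0\in\mathcal M_p$ has an $n$-step event with the following properties. For every $P\in\mathcal M$, it is private and has probability in $[\frac14,\frac34]$. Its path matrix satisfies $F(P_0)=\frac12\mathbf 1\pi_0$, where $\pi_0$ is the stationary law of $P_0$.*

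Take a list $P_1,\dots,P_K\in\mathcal M_p$, with events $E_1,\dots,E_K$ and path matrices $F_1,\dots,F_K$ from the lemma. On successive blocks of $n$ steps, with fresh randomness, the user tests $E_1$ until it occurs, then $E_2$, and so on. Let $\tau$ be the end of the block in which $E_K$ occurs. He sends $Q_t=\mathcal N$ for $t<\tau$ and $Q_t=\{X_t\}$ for $t\ge\tau$. Under every matrix, $\mathbb E\tau\le4nK$, so $\Sigma(P)\le4nNK$.

Fix a complete sequence $o$ of test outcomes. The matrix with entries $\Pr(o,\,X_\tau=v\mid X_0=u)$ is a product of factors $F_k(P)$ and $P^n-F_k(P)$. Each factor has constant row sums. So $\Pr(o\mid X_0=u)$ does not depend on $u$.

Given $o$, the kernel from $X_0$ to $X_\tau$ is therefore a product of stochastic matrices. It includes $\bar F_k=F_k(P)/\Pr(E_k)$ for every $k$. Given $(o,X_\tau)$, the queries are independent of $X_0$. Hence the leakage under $P$ is at most

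$$\prod_{k=1}^K\Delta(\bar F_k). \tag{3}$$

*Proof of Theorem 4(b).* List the $K$ candidates. If $P=P_k$, the $k$th factor of (3) is zero. ∎

*Proof of Theorem 5(b).* List $K=\lceil2\Lambda\rceil$ copies of $P_0$. For $P\in\mathcal P$, the $n$-step path laws under $P$ and $P_0$ from a common initial state differ by at most $nN\eta$ in $\ell_1$. So each row of $F_k(P)$ is within $nN\eta$ of $\frac12\pi_0$ in $\ell_1$, and $\Delta(\bar F_k)\le4nN\eta$. For $\eta_0\le\min\{p,(4nN)^{-2}\}$, the product (3) is at most $\eta^{K/2}\le\delta$. ∎

## Appendix A. Converse of Theorems 1–3

By Lemma 1, applied to the events $\{Q_{[1:t]}=q_{[1:t]}\}$, a scheme private for a class of positive measure is universal. Moreover, for every stationary chain with matrix in $\mathcal M$,

$$Q_{[1:t]}\ \text{ is independent of }\ X_{t+\omega}. \tag{4}$$

*Proof of Theorem 1.* For $\omega=0$, (4) and decodability give

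$$\Pr(x\notin Q_t)=\Pr(x\notin Q_t\mid X_t=x)=0.$$

Downloading everything attains the rate $1/N$. ∎

*Proof of Theorem 2(a).* Draw a set $Q$ with the law of $Q_t$. For each $v$, draw $\zeta_v$ from the law of $X_t$ given $Q_t=Q$ and $X_{t+\omega}=v$. By (4), $\zeta_v$ has law $\tilde P^\omega(v,\cdot)$. Every $\zeta_v$ lies in $Q$, so $\mathbb E|Q|\ge\Gamma(\tilde P^\omega)$. ∎

*Proof of Theorem 3(a).* The case $\omega=0$ is Theorem 1, so let $\omega\ge1$. Fix a path $\gamma=(x_0,\dots,x_{T+\omega})$ and queries $q_{[1:T]}$ that have positive probability given $\gamma$. Fix a source $x$. Let $j_x$ be the number of these queries that omit $x$, and let $e_x$ be the number of transitions of $\gamma$ from $x$ to another state. We show that $j_x\le\omega e_x$.

Since the scheme is universal, we may test it on any matrix in $\mathcal M$. Let $P_\epsilon(x,x)=1-\epsilon$ and $P_\epsilon(x,v)=\epsilon/(N-1)$ for $v\ne x$, and let the other rows be uniform. For this stationary chain, put $a_t=\Pr(Q_{[1:t]}=q_{[1:t]})$, with $a_t=1$ for $t\le0$.

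The queries $Q_{[1:t-\omega]}$ depend only on $X_{[0:t]}$ and $S$, and are independent of $X_t$ by (4). By the Markov property, they are independent of the pair $(X_t,X_{t+\omega})$. Hence, whenever $x\notin q_t$,

$$\begin{aligned}
a_t&=\Pr\big(Q_{[1:t]}=q_{[1:t]}\mid X_{t+\omega}=x\big)\\
&\le a_{t-\omega}\Pr(X_t\ne x\mid X_{t+\omega}=x)\\
&=a_{t-\omega}\big(1-P_\epsilon^{\omega}(x,x)\big)\ \le\ \omega\epsilon\,a_{t-\omega}.
\end{aligned}$$

Some residue class modulo $\omega$ contains at least $j_x/\omega$ such times, and $a_t$ is nonincreasing. So $a_T\le(\omega\epsilon)^{j_x/\omega}$ for small $\epsilon$.

On the other hand, privacy gives $a_T=\Pr(Q_{[1:T]}=q_{[1:T]}\mid X_0=x_0)$. The path $\gamma$ alone contributes at least $c\,\epsilon^{e_x}$ to this probability, with $c>0$ independent of $\epsilon\le\frac12$. Letting $\epsilon\to0$ yields $j_x\le\omega e_x$.

Summing over $x$ proves the almost sure bound. Taking expectations under $P$ and dividing by $T$ proves the bound on the average. ∎

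## Appendix B. Proof of Lemma 1

Suppose $Mh=\lambda h$, where $\lambda\ne0$ and $h$ has no zero entry. Let $D_h=\operatorname{diag}(h)$. The Doob transform $M^{[h]}=\lambda^{-1}D_h^{-1}MD_h$ has row sums one. The factors of $h$ telescope along each path, so

$$F(M^{[h]})\,\mathbf 1=\lambda^{-n}D_h^{-1}F(M)\,h. \tag{5}$$

The functions

$$g_{uv}(M)=(F(M)\mathbf 1)_u-(F(M)\mathbf 1)_v$$

are polynomials on $\mathcal R$. They vanish on a set of positive measure, and hence on all of $\mathcal R$, including matrices with negative entries. In particular, $E$ is private for every $P\in\mathcal M$.

Let $\mathcal U\subset\mathcal R$ be the set of matrices with $N$ distinct nonzero real eigenvalues whose eigenvectors have no zero entry. This set is open. It contains $H\operatorname{diag}(1,\dots,N)H^{-1}$, where $H_{ij}=i^{\,j-1}$, because the first column of $H$ is $\mathbf 1$.

Let $M\in\mathcal U$ and let $h$ be any real eigenvector of $M$. Then $M^{[h]}\in\mathcal R$, so the left side of (5) is a multiple of $\mathbf 1$. Thus $F(M)h$ is a multiple of $h$. The matrices $M$ and $F(M)$ share an eigenbasis, and so they commute. The polynomial identity $F(M)M=MF(M)$ extends from $\mathcal U$ to $\mathcal R$.

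For $P\in\mathcal M$, it follows that $\pi F(P)P=\pi F(P)$. The eigenvalue $1$ is simple, so $\pi F(P)=c\pi$ for some $c$. For the stationary chain this says that $\Pr(E,\,X_n=v)=c\pi_v$ for all $v$, which is the claimed independence. ∎

## Appendix C. Converse of Theorems 4 and 5

*Proof of Theorem 4(a).* For a matrix $P_0$, let $\chi(z)=\det(zI-P_0)$, and let $\chi_1(z)$ be the minor obtained by deleting the first row and column. Choose $P_0$ in the given open set so that $\chi$ has simple roots, none shared with $\chi_1$. This is possible because the relevant discriminant and resultant are nonzero polynomials on $\mathcal R$: the cyclic permutation matrix has $\chi=z^N-1$ and $\chi_1=z^{N-1}$.

With $\mathbf e_1$ the first unit vector, define

$$h(z)=\operatorname{adj}(zI-P_0)\,\mathbf e_1,\qquad M(z)=P_0+\frac{\chi(z)}{\chi_1(z)}\,\mathbf e_1\mathbf e_1^{\top}.$$

Since $h_1=\chi_1$ and $(zI-P_0)h=\chi\,\mathbf e_1$, we have $M(z)h(z)=z\,h(z)$. At $z=1$, $M(1)=P_0$ and $h(1)$ is a nonzero multiple of $\mathbf 1$. So for real $z$ near $1$, the matrix $P(z)=M(z)^{[h(z)]}$ lies in the open set. Its $(2,2)$ entry is $P_0(2,2)/z$, so different values of $z$ give different matrices. Take $K$ of them as the candidates.

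Fix $1\le t\le K/N-2$ and a source $x$. Let $F$ be the path matrix of the $t$-step event $E=\{x\notin Q_t\}$. Consider

$$\chi_1(z)^t\Big[\big(F(M(z))h(z)\big)_u\,h_v(z)-\big(F(M(z))h(z)\big)_v\,h_u(z)\Big].$$

Here $F$ is homogeneous of degree $t$, the entries of $\chi_1M$ have degree at most $N$, and those of $h$ have degree at most $N-1$. So this expression is a polynomial of degree at most $Nt+2N-2<K$. By privacy and (5), it vanishes at the $K$ chosen points. Hence it vanishes identically.

At the $N$ complex roots of $\chi$, we have $M(z)=P_0$ and $h_1(z)=\chi_1(z)\ne0$. The corresponding vectors $h(z)$ form an eigenbasis of $P_0$, and each is an eigenvector of $F(P_0)$. So $F(P_0)$ commutes with $P_0$. As in Appendix B, $\pi_0F(P_0)=c\pi_0$, where $c$ is the stationary probability of $E$.

Column $x$ of $F(P_0)$ is zero by decodability, so $c=0$. Every path has positive probability under $P_0$. Therefore $E$ has probability zero given any path, and so under any matrix. ∎

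*Proof of Theorem 5(a).* A real polynomial of degree at most $j$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|y|)^j$ at any real $y$ with $|y|\ge1$. This follows from the extremal property of Chebyshev polynomials [13]. Restricting to lines gives the following.

(∗) If a real polynomial of degree at most $j$ on $\mathcal R$ is bounded by $b$ on a ball of radius $r$, then it is bounded by $b(2R/r)^j$ on the concentric ball of radius $R\ge r$.

Take $\eta_0\le p$, so that $\mathcal P\subseteq\mathcal M_p$. Call a quantity *small* if it is at most $\delta(C/\eta)^t$ in absolute value, for some $C=C(N,p)$. Since $t\ge1$, multiplication by a constant or by the $t$th power of a constant preserves smallness. Let $F$ be the path matrix of $E=\{x\notin Q_t\}$. The leakage bound gives $|g_{uv}|\le\delta$ on $\mathcal P$.

Fix a closed ball $\mathcal U_0\subset\mathcal U$ depending only on $N$. For $M\in\mathcal U_0$, let $H$ be the matrix of eigenvectors, ordered by eigenvalue and scaled to have first entry $1$. By continuity and compactness, the eigenvalues, $H$, $H^{-1}$ and all the transforms $M^{[h]}$ are bounded on $\mathcal U_0$.

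By (∗), each $g_{uv}(M^{[h]})$ is small. Then (5) gives $F(M)H=HD+\mathcal E$, where $D$ is diagonal and $\mathcal E$ has small entries. Since $HDH^{-1}$ commutes with $M$, the entries of $F(M)M-MF(M)$ are small on $\mathcal U_0$. They are polynomials of degree at most $t+1\le2t$. A second use of (∗) shows that they are small on all of $\mathcal M$.

Let $P\in\mathcal P$, $c=\pi F(P)\mathbf 1$ and $y=\pi F(P)-c\pi$. The entries of $y$ sum to zero, so

$$Np\,\|y\|_1\le\|y-yP\|_1=\big\|\pi\big(PF(P)-F(P)P\big)\big\|_1 .$$

Thus $\|y\|_1$ is small. Column $x$ of $F(P)$ is zero, so $|y_x|=c\pi_x\ge cp$, and $c$ is small. Finally, $\Pr(E\mid X_0=u)\le c+\delta$ for every $u$. Summing over $x$ proves (a).

For the last assertion of the theorem, also take $\eta_0\le\min\{1/C,1/4\}$. If $\Lambda\ge3$ and $t\le\Lambda/3$, then $\delta(C/\eta)^t\le\eta^{\Lambda-2t}\le1/4$. Hence $d_t(P)-1\ge1/2$ at these times, and $\Sigma(P)\ge\lfloor\Lambda/3\rfloor/2$. ∎

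## Appendix D. Proof of Lemma 2

Parse the forward path $X_0,X_1,\dots$ into rounds as in Section IV, with $\omega=1$. A leg from $v$ then ends at the next visit to $v+1$. Let $T_i$ be the event that a round ends at time $i$. On $T_i$ we have $X_i=X_0$. As shown in Section IV-B, the round lengths are independent of the initial state. So $b_i(P)=\Pr(T_i\mid X_0=u)$ does not depend on $u$.

For $i\ge N$, we have $b_i(P_0)\ge p^N$. Indeed, at time $i-N$ the current round has $r$ unfinished legs, with $1\le r\le N$. It ends at time $i$ if the chain stays put for $N-r$ steps and then visits the $r$ remaining targets in order.

For $n\ge2N$ and real numbers $a_j$ with $\sum_j|a_j|\le\frac14$, define an $n$-step event by

$$\kappa=\tfrac12+\sum_{j=0}^{N-1}a_j\,1_{T_{n-j}}\ \in\ \big[\tfrac14,\tfrac34\big].$$

For $P\in\mathcal M$, its path matrix is

$$F(P)=\tfrac12P^n+\sum_{j=0}^{N-1}a_j\,b_{n-j}(P)\,P^j .$$

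This has constant row sums, so the event is private for every $P$. It remains to find $n=n(N,p)$ and real numbers $c_j$ with

$$\mathbf 1\pi_0-P_0^n=\sum_{j=0}^{N-1}c_jP_0^j,\qquad\sum_j|c_j|\le p^N/2. \tag{6}$$

Then $a_j=c_j/(2b_{n-j}(P_0))$ gives $F(P_0)=\frac12\mathbf 1\pi_0$.

Write the characteristic polynomial of $P_0$ as $\chi(z)=(z-1)\psi(z)$. The roots $\lambda_1,\dots,\lambda_{N-1}$ of $\psi$ have modulus at most $\rho=1-Np<1$. Let $r_n=z^n\bmod\chi$, so that $P_0^n=r_n(P_0)$. Newton's interpolation formula, which also holds for repeated roots, gives

$$r_{n+1}-r_n=(z-1)\,(z^n\bmod\psi)=(z-1)\sum_{i=0}^{N-2}\theta_{n,i}\prod_{l=1}^{i}(z-\lambda_l).$$

Here $\theta_{n,i}$ is the sum of all monomials of degree $n-i$ in $\lambda_1,\dots,\lambda_{i+1}$. Thus $|\theta_{n,i}|\le\binom ni\rho^{\,n-i}$, which is summable in $n$.

So the coefficients of $r_n$ converge, uniformly over $P_0\in\mathcal M_p$, to those of a polynomial $r_\infty$. It satisfies $r_\infty(P_0)=\lim_nP_0^n=\mathbf 1\pi_0$. For $n$ large in terms of $N$ and $p$, the coefficients of $r_\infty-r_n$ satisfy (6). ∎
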